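# NEAR-OPTIMALITY OF INPUT PERTURBATION: A SHORT PROOF BY A RANDOM SHIFT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent paper shows that adding Gaussian noise to a distance matrix is a nearly optimal way to release an $n$-point metric under $\rho$-distance differential privacy (DP). The difficult half of this theorem is the $\Omega(\rho\sqrt n/\varepsilon)$ lower bound, which is imported from the theory of fingerprinting codes. We give a direct proof in half a page. We draw one row of the matrix uniformly from a large box and shift it by a random sign vector. The definition of privacy then forces the error to be large in the direction of the shift. The proof uses no outside theorem, has the explicit constant $1/12$, and relaxes the hypothesis $\delta=o(\varepsilon/\sqrt n)$ to $\delta\le\varepsilon/20$. The same argument also explains the factor $\sqrt{\log(1/\delta)}$ in the upper bound.

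## 1 INTRODUCTION

Sequences, shapes and network nodes are often described only by their distances to one another. A private copy of the distance matrix is then especially useful, since any number of later computations can use it at no further privacy cost. Anonymous (2026) determined, up to logarithmic factors, how accurate such a copy can be. Their main theorem (their Result 1, consisting of Theorems 1 and 2) says that independent Gaussian noise achieves entry-wise error $\widetilde O(\rho\sqrt n/\varepsilon)$, and that no private mechanism does much better.

Their upper bound is a short calculation. Their lower bound encodes a database in the position of one point and invokes the lower bound for 1-way marginals (Bun et al., 2014; Steinke & Ullman, 2016), which carries all of the difficulty. That bound now has several proofs, through fingerprinting lemmas (Kamath & Ullman, 2020; Lyu & Talwar, 2024) or strong data processing inequalities (Feldman et al., 2026).

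The earlier method closest to ours comes from linear queries. It first converts a mechanism into one whose noise is independent of the input (Bhaskara et al., 2012), and then bounds that noise one direction at a time (Kasiviswanathan et al., 2010; Edmonds et al., 2020). We borrow the random translation and the one-dimensional projection from this method, but need none of its lemmas. Appendix A gives the attributions in detail.

**Privacy model.** We use the model of Anonymous (2026), which adapts that of Epasto et al. (2023). Write $\mathcal M_n$ for the set of distance matrices of pseudometrics on $[n]$, and $\|\cdot\|_\infty$ for the largest absolute entry.

**Definition 1.1** (Distance-based privacy). Fix $\rho>0$. Two matrices $D,D'\in\mathcal M_n$ are *neighbors* if $\|D-D'\|_\infty\le\rho$ and they agree outside the row and column of a single index. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if all neighbors $D,D'$ and all measurable sets $E$ satisfy
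$$\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta .$$

**Our contributions.** We prove both halves of the main theorem. The upper bound follows the original argument and is included for completeness. Our contribution is the proof of the lower bound.

**Result 1** (Informal version of Theorems 1 and 2). Gaussian input perturbation, with or without metric repair, is $(\varepsilon,\delta)$-DP and has entry-wise error $\widetilde O(\rho\sqrt{n\log(1/\delta)}/\varepsilon)$. If $\delta\le\varepsilon/20$, every $(\varepsilon,\delta)$-DP mechanism has expected maximum error at least $\rho\sqrt{n-1}/(12\varepsilon)$ on some metric.

A short proof is possible because the passage through databases discards something useful. Two databases whose marginal counts differ by at most one need not be neighbors. Two metrics that differ by at most $\rho$ in a single row and column always are. We can therefore move that row in any sign direction, from any starting point. Table 1 lists the steps this saves.

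| Route to the lower bound | What has to be proved, besides the encoding in a metric |
|---|---|
| Fingerprinting (the original proof) | A lemma correlating accurate answers with the users' records, and a privacy bound on each user's score |
| Information (Feldman et al., 2026) | A strong data processing inequality, its tensorization, an information lower bound from accuracy, and an information upper bound from privacy |
| Input-independent noise (as in Edmonds et al., 2020) | The construction of a new mechanism, its privacy and accuracy, a scalar noise bound, and a sum over directions, adapted from squared error to expected error |
| This paper | The three-line inequality (2), iterated, and the variance of a sum of random signs |

Table 1: Ingredients of the available approaches.

**Dependence on $\delta$.** Iterating the same inequality for longer gives a stronger bound.

**Result 2** (Informal version of Theorem 3). The lower bound improves to $\Omega\big(\frac\rho\varepsilon\min\{n,\sqrt{n\log(\varepsilon/\delta)}\}\big)$.

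## 2 PRELIMINARIES

Logarithms are natural. Applying a fixed measurable map to the output of an $(\varepsilon,\delta)$-DP mechanism preserves privacy, as one sees by taking preimages in Definition 1.1. The upper bound uses the tail estimate $\Pr[G>t]\le e^{-t^2/2}$ for a standard Gaussian $G$ and $t\ge0$. The lower bound uses the following fact.

**Proposition 2.1** (Random signs). *If $S$ is uniform on $\{-1,1\}^d$ and $w\in\mathbb R^d$, then $\langle S,w\rangle$ is symmetric about zero and $\mathbb E|\langle S,w\rangle|\le\sqrt d\,\|w\|_\infty$.*

*Proof.* The vectors $S$ and $-S$ have the same law, and $(\mathbb E|\langle S,w\rangle|)^2\le\mathbb E\langle S,w\rangle^2=\sum_j w_j^2\le d\|w\|_\infty^2$. □

## 3 PRIVATE METRIC RELEASE

### 3.1 Upper Bound

The mechanism is that of Anonymous (2026), with an explicit noise level. The privacy calculation is the usual one for Gaussian noise (Dwork & Roth, 2014).

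> **Algorithm 1.** Input perturbation of $D\in\mathcal M_n$
>
> 1. Set $\sigma=2\rho\sqrt{n\log(1/\delta)}/\varepsilon$.
> 2. Form $\widetilde D=D+Z$. The entries of $Z$ above the diagonal are independent $\mathcal N(0,\sigma^2)$ variables, $Z_{ji}=Z_{ij}$, and $Z_{ii}=0$.
> 3. If repair is requested, return a matrix $\widehat D\in\mathcal M_n$ nearest to $\widetilde D$ in $\|\cdot\|_\infty$, found by linear programming. Otherwise return $\widehat D=\widetilde D$.

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon\le1$, $0<\delta<1/2$ and $0<\beta<1$. Algorithm 1 is $(\varepsilon,\delta)$-DP, and with probability at least $1-\beta$,*
$$\|\widehat D-D\|_\infty\le\frac{8\rho}{\varepsilon}\sqrt{n\log(1/\delta)\log(n/\beta)} .$$

*Proof.* Identify each matrix with its entries above the diagonal, and put $\ell=\log(1/\delta)>1/2$. Distinct neighbors $D,D'$ differ in fewer than $n$ entries, so $\mu:=\|D-D'\|_2/\sigma\le\varepsilon/(2\sqrt\ell)$. The log ratio of the densities of $D+Z$ and $D'+Z$, evaluated at $D+Z$, equals $\mu G+\mu^2/2$ for a standard Gaussian $G$. It exceeds $\varepsilon$ only if
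$$G>\frac\varepsilon\mu-\frac\mu2\ge2\sqrt\ell-\frac1{4\sqrt\ell}\ge\sqrt{2\ell},$$
which has probability at most $\delta$. Hence $\widetilde D$ is $(\varepsilon,\delta)$-DP, and so is $\widehat D$.

Each entry of $Z$ exceeds $2\sigma\sqrt{\log(n/\beta)}$ in absolute value with probability at most $2\beta^2/n^2$. With probability at least $1-\beta$, none does. Since $D$ is a candidate in the repair step, $\|\widehat D-\widetilde D\|_\infty\le\|Z\|_\infty$. Thus $\|\widehat D-D\|_\infty\le2\|Z\|_\infty$, which gives the bound. □

### 3.2 Lower Bound

Let $d=n-1$. Shifting one row by a sign vector $S$ moves its inner product with $S$ by $d$, in units of $\rho$. To hide this move, the error must have an inner product of order $d/\varepsilon$ with $S$. But a random $S$ picks up only $\sqrt d$ times the maximum error.

**Theorem 2.** *Let $n\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/20$. For every $(\varepsilon,\delta)$-DP mechanism $\mathcal A:\mathcal M_n\to\mathbb R^{n\times n}$, there is a metric $D$ on $n$ points with*
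$$\mathbb E\|\mathcal A(D)-D\|_\infty\ge\frac{\rho\sqrt{n-1}}{12\,\varepsilon}.$$

The original hypothesis $\delta=o(\varepsilon/\sqrt n)$ implies $\delta\le\varepsilon/20$ for large $n$, so this contains Theorem 2 of Anonymous (2026).

*Proof.* **The hard instance.** Choose an integer $N>1$ with $\eta:=d/(N-1)\le\varepsilon/20$. For $x\in\{0,\dots,N\}^d$ and distinct $i,j\in[d]$, define the symmetric distances
$$D_x(j,n)=\rho(N+x_j),\qquad D_x(i,j)=2\rho N .$$
They all lie in $[\rho N,2\rho N]$, so $D_x$ is a metric. If $\|x-y\|_\infty\le1$, then $D_x$ and $D_y$ are neighbors. The mechanism yields an estimate $M(x)$ of $x$, namely $M(x)_j=\mathcal A(D_x)_{jn}/\rho-N$.

Draw $X$ uniformly from $\{1,\dots,N-1\}^d$ and $S$ uniformly from $\{-1,1\}^d$, independently of each other and of the randomness of $\mathcal A$. Put
$$W=M(X)-X,\qquad T=\langle S,W\rangle .$$
Since $S$ is independent of $W$, Proposition 2.1 shows that $T$ is symmetric about zero and
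$$\mathbb E|T|\le\sqrt d\;\mathbb E\|W\|_\infty. \tag{1}$$

**The shift.** For every real $t$,
$$\begin{aligned}
\Pr[T\ge t]&\le\Pr\big[\langle S,M(X+S)-(X+S)\rangle\ge t\big]+\eta\\
&=\Pr\big[\langle S,M(X+S)-X\rangle\ge t+d\big]+\eta\\
&\le e^\varepsilon\Pr[T\ge t+d]+\delta+\eta .
\end{aligned}\tag{2}$$
For the first line, fix $S$. The box and its translate by $S$ share all but at most a $d/(N-1)$ fraction of their points, so replacing $X$ by $X+S$ changes any probability by at most $\eta$. The second line uses $\langle S,S\rangle=d$. For the third, fix $X$ and $S$, and apply Definition 1.1 to the neighbors $D_{X+S}$ and $D_X$.

**Iteration.** Let $p_k=\Pr[T\ge kd]$. Symmetry gives $p_0\ge1/2$, and (2) gives $p_{k+1}\ge e^{-\varepsilon}p_k-\varepsilon/10$. For $k=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ we obtain
$$p_k\ge\frac{e^{-k\varepsilon}}2-\frac{k\varepsilon}{10}\ge\frac1{2e}-\frac1{10}>\frac1{12}.$$
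By symmetry again, $\mathbb E|T|\ge2kd\,p_k\ge d/(12\varepsilon)$. So (1) yields $\mathbb E\|W\|_\infty\ge\sqrt d/(12\varepsilon)$. Since $\|\mathcal A(D_X)-D_X\|_\infty\ge\rho\|W\|_\infty$, some value of $X$ gives the required metric. □

This completes the proof of the main theorem. The remaining results are extensions.

**Remark 1** (Diameter). The theorem places no restriction on the diameter, but the original hard instances have diameter $O(\rho\sqrt n/\varepsilon)$. Our proof gives the same diameter if $X$ is drawn from a smoother distribution; see Appendix C.

**Remark 2** (Single linkage). In $D_x$, every indirect simple path from $n$ to $j$ uses an edge of the maximum length $2\rho N$. The single-linkage merge height of $j$ and $n$ is therefore $D_x(j,n)$. The proof reads only these entries, so it also gives the merge-height lower bound of Anonymous (2026, Lemma H.3).

## 4 DEPENDENCE ON $\delta$

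The proof above stops after about $1/\varepsilon$ steps, although (2) remains informative for about $\log(\varepsilon/\delta)/\varepsilon$ steps. Using these additional steps gives the rate that Steinke & Ullman (2016) obtained for marginals from fingerprinting codes.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $d=n-1$ and $\lambda=\min\{d,\log(\varepsilon/\delta)\}$, with $\lambda=d$ when $\delta=0$. There is a metric $D$ on $n$ points with*
$$\mathbb E\|\mathcal A(D)-D\|_\infty\ge\frac{\rho\sqrt{d\lambda}}{96\,\varepsilon}.$$

The proof is in Appendix B. For $e^{-n}\le\delta\le\varepsilon^2/20$ we have $\lambda\ge\frac12\log(1/\delta)$, so the expected error of Algorithm 1 is optimal up to a factor $O(\sqrt{\log n})$. Under pure privacy the bound is $\Omega(\rho n/\varepsilon)$.

## 5 CONCLUSION

The near-optimality of input perturbation for metric release follows from two elementary facts: a large box is almost invariant under a unit shift, and a sum of $d$ random signs has size about $\sqrt d$. The argument relies on the neighboring relation for metrics. It does not reprove the lower bound for 1-way marginals, which the theorem turns out not to need. We have not treated the separate spanning-tree and clustering-cost lower bounds of Anonymous (2026).

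## REFERENCES

Anonymous. The power of input perturbation: Differentially private learning from pairwise distances. Submission to ICLR 2027, 2026.

Konstantina Bairaktari, Markus Engelund Dahl, and Kasper Green Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

Aditya Bhaskara, Daniel Dadush, Ravishankar Krishnaswamy, and Kunal Talwar. Unconditional differentially private mechanisms for linear queries. In *STOC*, pp. 1269–1284, 2012.

Mark Bun, Jonathan Ullman, and Salil Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, pp. 1–10, 2014.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

Alexander Edmonds, Aleksandar Nikolov, and Jonathan Ullman. The power of factorization mechanisms in local and central differential privacy. In *STOC*, 2020. arXiv:1911.08339.

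Alessandro Epasto, Vahab Mirrokni, Shyam Narayanan, and Peilin Zhong. $k$-means clustering with distance-based privacy. In *NeurIPS*, 2023.

Vitaly Feldman, Xin Lyu, and Kunal Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.

Quan Geng and Pramod Viswanath. Optimal noise adding mechanisms for approximate differential privacy. *IEEE Transactions on Information Theory*, 62(2), 2016.

Richard D. Gill and Boris Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

Charlie Harrison and Ethan Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Gautam Kamath and Jonathan Ullman. A primer on private statistics. arXiv:2005.00010, 2020.

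Shiva Kasiviswanathan, Mark Rudelson, Adam Smith, and Jonathan Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

Xin Lyu and Kunal Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396, 2024.

Thomas Steinke and Jonathan Ullman. Between pure and approximate differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016. arXiv:1501.06095.

## A Related Work

**Metric release.** The main theorem, Algorithm 1 and the analysis of the repair step are due to Anonymous (2026). Up to reflection and the choice of $N$, the metrics $D_x$ are those of their Lemma H.3.

**Input-independent noise.** Randomly translating the input to make the error independent of it is the idea of Bhaskara et al. (2012). Kasiviswanathan et al. (2010) bound such noise along the directions in which neighboring answers differ, and Geng & Viswanath (2016) give scalar lower bounds for additive noise. Edmonds et al. (2020) use this method to characterize the mean squared error of linear queries on large datasets. Bairaktari et al. (2026) develop it for the maximum error of continual counting.

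This method could be adapted to prove Theorem 2, and our proof is a descendant of it. The saving is that (2) concerns a single real random variable attached to the original mechanism. No second mechanism is constructed or proved private. The random sign vector also bounds the expected error directly, which a lower bound on the second moment would not do.

**Random perturbations.** Harrison & Leeman (2026) also avoid the reduction to input-independent noise, in their case for continual counting. They flip a random bit of a uniform string, use that the result is independent of the flipped position, and score the shifted error on a tree. The first line of (2) is an approximate version of that independence. Testing the output against a random sign vector, with Hoeffding's inequality and a chain of neighbors, appears in the pure-privacy argument of Steinke & Ullman (2016, Appendix A of the arXiv version). Their main proof also uses chains of length about $\log(1/\delta)/\varepsilon$. Appendix B uses both ideas.

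## B Proof of the Lower Bound for Small $\delta$

We use Hoeffding's inequality (Hoeffding, 1963) in the following form. If $S$ is uniform on $\{-1,1\}^d$, $\|w\|_\infty\le R$ and $t,R>0$, then $\Pr[\langle S,w\rangle\ge t]\le\exp(-t^2/(2dR^2))$.

*Proof of Theorem 3.* If $\lambda\le64$, the claim follows from Theorem 2. Assume $\lambda>64$. Use the construction of Theorem 2, with $N$ so large that $\eta\le\varepsilon e^{-\lambda}$. Then $\delta+\eta\le\varepsilon\gamma$, where $\gamma=2e^{-\lambda}$. Let $\alpha=\mathbb E\|W\|_\infty$, which we may assume is finite, and define
$$B_k(s)=\{w:\langle s,w\rangle\ge kd,\ \|w\|_\infty\le2\alpha+k\},\qquad q_k=\Pr[W\in B_k(S)].$$
Markov's inequality gives $\Pr[\|W\|_\infty\le2\alpha]\ge1/2$. Given $W$, the variable $T$ is symmetric, so $q_0\ge1/4$.

If $w-s\in B_k(s)$, then $w\in B_{k+1}(s)$. The steps of (2) therefore give
$$\begin{aligned}
q_k&\le\Pr[M(X+S)-(X+S)\in B_k(S)]+\eta\\
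&\le\Pr[M(X+S)-X\in B_{k+1}(S)]+\eta\\
&\le e^\varepsilon q_{k+1}+\varepsilon\gamma .
\end{aligned}$$
Since $1+\varepsilon\le e^\varepsilon$, this implies $q_k+\gamma\le e^\varepsilon(q_{k+1}+\gamma)$. Hence $q_k\ge e^{-k\varepsilon}/4-\gamma$ for all $k\ge0$.

Take $k=\lfloor\lambda/(16\varepsilon)\rfloor$, so that $3\lambda/64\le k\varepsilon\le\lambda/16$. Then
$$e^{-\lambda/8}\le\tfrac14e^{-\lambda/16}-2e^{-\lambda}\le q_k\le\exp\left(-\frac{k^2d}{2(2\alpha+k)^2}\right).$$
The first inequality holds because $e^{\lambda/16}>12$. The last is Hoeffding's inequality, conditioned on $W$. Comparing exponents gives $2\alpha+k\ge2k\sqrt{d/\lambda}$. Since $\lambda\le d$,
$$\alpha\ge\frac k2\sqrt{\frac d\lambda}\ge\frac{3\sqrt{d\lambda}}{128\,\varepsilon}\ge\frac{\sqrt{d\lambda}}{96\,\varepsilon}.$$
As before, some value of $X$ gives the required metric. □

## C Hard Instances of Small Diameter

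**Proposition C.1.** *The metric in Theorem 2 can be chosen with diameter at most $2\rho\lceil20\pi\sqrt{n-1}/\varepsilon\rceil$.*

*Proof.* The proof of Theorem 2 uses only two properties of the law of $X$. It is supported on $\{1,\dots,N-1\}^d$, and for each sign vector $s$ it is within total variation distance $\varepsilon/20$ of the law of $X+s$. We obtain both with $N=\lceil20\pi\sqrt d/\varepsilon\rceil$, using a discrete form of the squared-cosine prior familiar from the van Trees inequality (Gill & Levit, 1995).

Let $u(a)=\sqrt{2/N}\sin(\pi a/N)$ for $0\le a\le N$. Then $u(0)=u(N)=0$ and $\sum_a u(a)^2=1$. Draw the coordinates of $X$ independently with $\Pr[X_j=a]=u(a)^2$. Multiplying the identity $u(a-1)+u(a+1)=2\cos(\pi/N)\,u(a)$ by $u(a)$ and summing over $0<a<N$ gives
$$\sum_{a=0}^{N-1}u(a)u(a+1)=\cos(\pi/N).$$
So the laws $P$ and $Q$ of $X$ and $X+s$ satisfy $b:=\sum_x\sqrt{P(x)Q(x)}=\cos^d(\pi/N)$. Apply Cauchy–Schwarz to $|P-Q|=|\sqrt P-\sqrt Q|\,(\sqrt P+\sqrt Q)$, and then the inequality $1-(1-y)^d\le dy$ with $y=\sin^2(\pi/N)$. This gives
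$$\frac12\sum_x|P(x)-Q(x)|\le\sqrt{1-b^2}\le\sqrt d\,\sin(\pi/N)\le\frac{\varepsilon}{20}.$$
Every $D_x$ has diameter at most $2\rho N$, which proves the claim. □
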